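# A Mignot–Alexandrov theorem for pseudo-monotone mappings in $\mathbb R^d$, with an application to the extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a pseudo-monotone mapping on an open subset of $\mathbb R^d$, not assumed continuous. We prove that at almost every point $x$ with $Ax\ne0$ the direction $g=A/\|A\|$ satisfies
$$g(x+h)=g(x)+M_xh+o\big(\|h\|+|\langle g(x),h\rangle|^{1/2}\big),$$
where $M_x$ is a positive semidefinite operator on $g(x)^\perp$. This extends the differentiability theorems of Alexandrov and Mignot. The square root is sharp, and $g$ may be nowhere differentiable in the usual sense. The mean of $\|M_x\|$ over a zero-free ball of radius $R$ is at most $3d/R$, whatever the mapping. As an application, let $A$ be continuous, and suppose that the expansion and a quadratic growth condition hold at a solution of a variational inequality. Then the normalized extragradient method with Armijo steps converges linearly, without any Lipschitz or Hölder assumption.

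**Keywords** Pseudo-monotone mapping · Non-Lipschitz mapping · Almost everywhere differentiability · Variational inequality · Extragradient method

**Mathematics Subject Classification** 47H05 · 26B05 · 47J20 · 65K15

## 1 Introduction

Let $C\subset\mathbb R^d$ be closed and convex. The variational inequality problem (VIP) for a mapping $A$ asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{1}$$
It models equilibria in economics, mechanics and networks [10].

The extragradient method of Korpelevich [18] solves (1) for monotone Lipschitz mappings. Line searches, such as those of Khobotov [16] and Iusem [14], remove the need for a Lipschitz constant, and non-Lipschitz problems remain an active subject [23]. Thong, Shehu and Iyiola [24] treated mappings that are pseudo-monotone in the sense of Karamardian [15], uniformly continuous and sequentially weakly continuous. They proved convergence in Hilbert spaces with the step-size test
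$$\lambda\langle Ax-Ay,x-y\rangle\le\mu\|x-y\|^2. \tag{2}$$
Their theorems give no rate. The classical linear rates for extragradient methods [25] need Lipschitz continuity. Cutting-plane methods [3] offer a different route in finite dimensions.

For monotone mappings one knows how much is lost with the Lipschitz condition. By the theorem of Mignot [20], which extends that of Alexandrov [2], a monotone mapping on $\mathbb R^d$ is still differentiable almost everywhere. Its derivative also obeys a priori integral bounds [1].

We know of no counterpart for pseudo-monotone mappings. The first-order criteria in [8, 19] assume differentiability or local Lipschitz continuity. The automatic regularity results in [4, 13] concern continuity and uniqueness of directions. Quasi-convex functions are differentiable almost everywhere [6], but this is one derivative less than is needed here.

Pseudo-monotonicity survives multiplication by any positive function. Hence only the direction $A/\|A\|$ can have automatic regularity. Away from the zeros of $A$, the direction also determines the solutions of (1).

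**Question:** How irregular can the direction of a pseudo-monotone mapping be, and does enough regularity remain to give a rate of convergence?

We answer this question in finite dimensions. Our contributions are the following.

- For every pseudo-monotone $A$ on an open subset of $\mathbb R^d$ and almost every $x$ with $Ax\ne0$, the direction $g=A/\|A\|$ satisfies
$$g(x+h)=g(x)+M_xh+o\big(\|h\|+|\langle g(x),h\rangle|^{1/2}\big) \tag{3}$$
with $M_x$ positive semidefinite. The same holds for quasi-monotone mappings without zeros (Theorem 3.6 and Corollary 3.7).
- The mean of $\|M_x\|$ over a zero-free ball of radius $R$ in the domain is at most $3d/R$ (Theorem 3.6).
- If $A$ is continuous and pseudo-monotone, and (3) and quadratic growth hold at a solution of (1), then the Armijo extragradient method applied to $g$ converges linearly. The number $\|M_{x^*}\|$ takes the place of a Lipschitz constant (Theorem 3.9).
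- The square root in (3) cannot be replaced by any fixed modulus of smaller order, and (3) can fail everywhere in infinite dimensions (Examples 4.1 and 4.2).

The remainder in (3) fits problem (1). If $Ax^*\neq0$ and $\partial C$ is of class $C^2$, then $\partial C$ is tangent to $g(x^*)^\perp$ at the solution $x^*$. So (3) makes the restriction of $g$ to $\partial C$ differentiable at $x^*$ in the ordinary sense.

The proof follows the plan of Mignot's, which combines the parametrization of Minty [21] with Rademacher's theorem. Since $I+A$ need not be injective, we use the parallel shift $x\mapsto x+g(x)$ of convex geometry. Its inverse solves (1) on balls, as the ball-proximal operator of [12] does for minimization.

The closest earlier work lies in a different field. The shifted mapping is, in suitable coordinates, an intrinsic Lipschitz graph in a Heisenberg group. In those coordinates our auxiliary Proposition 3.5 is a case of the Rademacher theorem of Vittone [26], proved for $d=2$ by Franchi, Serapioni and Serra Cassano [11]. We do not claim that proposition as new, but we give a short direct proof. It keeps Vittone's outline (blow-up, finitely many limits, connectedness) and uses volumes in place of currents. The role of Burgers' equation for such graphs is also known [5].

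Section 2 collects definitions and known lemmas. Section 3 proves the differentiability and convergence theorems. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

Throughout, $d\ge2$, $\mathbb S$ is the unit sphere of $\mathbb R^d$, $\mathbb B(x,r)$ is an open ball, and $|E|$ is Lebesgue outer measure. A matrix $M$, symmetric or not, is *positive semidefinite* if $\langle Mh,h\rangle\ge0$ for all $h$. Its operator norm is $\|M\|$.

**Definition 2.1** A mapping $A:U\to\mathbb R^d$ is

1. *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in U$;
2. *quasi-monotone* if
$$\min\{\langle Ax,y-x\rangle,\ \langle Ay,x-y\rangle\}\le0\quad\forall x,y\in U. \tag{4}$$

Monotone mappings are pseudo-monotone, and pseudo-monotone mappings are quasi-monotone.

For $u\in\mathbb S$, let $\Pi_u$ be the orthogonal projector onto $u^\perp$, and put
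$$[h]_u:=\max\{\|\Pi_uh\|,\ |\langle u,h\rangle|^{1/2}\}.$$
If $[h]_u\le1$, then $\|h\|\le\sqrt2\,[h]_u$. We omit the index $u$ when it is clear.

**Definition 2.2** Let $Z\subset\mathbb R^d$. A field $u:Z\to\mathbb S$ is *intrinsically differentiable* at $z\in Z$ if there is a matrix $N=\Pi_{u(z)}N\Pi_{u(z)}$ with
$$u(z+h)=u(z)+Nh+o([h]_{u(z)})\quad\text{as }h\to0,\ z+h\in Z.$$
A point $x$ is *regular* for $A$ if $A$ is defined and nonzero near $x$ and $g=A/\|A\|$ is intrinsically differentiable at $x$. The derivative is then unique, and we denote it by $M_x$.

Thus $x$ is regular exactly when (3) holds.

**Lemma 2.1** [10, 24] *The metric projection $P_C$ is nonexpansive, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$. For $x\in C$ and $v\in\mathbb R^d$, the function $\lambda\mapsto\|x-P_C(x-\lambda v)\|$ is nondecreasing on $(0,\infty)$, and its quotient by $\lambda$ is nonincreasing.*

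**Lemma 2.2** [7] *Let $A$ be continuous and pseudo-monotone on $C$. Then $x^*\in C$ solves (1) if and only if $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$. In particular, the solution set is convex.*

The next lemma rests on an identity of Dafermos [9].

**Lemma 2.3** *A continuous distributional solution of $\partial_\tau w+\partial_\eta(w^2/2)=0$ on all of $\mathbb R^2$ is constant.*

*Proof* Let $\sigma$ be a maximal solution of $\sigma'=w(\tau,\sigma)$. By Peano's theorem, one passes through every point. Apply the divergence theorem, justified by mollification, between the curves $\sigma$ and $\sigma+\varepsilon$. For $\tau_1<\tau_2$ it gives
$$\left[\int_{\sigma(\tau)}^{\sigma(\tau)+\varepsilon}w(\tau,\eta)\,d\eta\right]_{\tau_1}^{\tau_2}=-\frac12\int_{\tau_1}^{\tau_2}\big(w(\tau,\sigma+\varepsilon)-w(\tau,\sigma)\big)^2d\tau\le0 .$$
Divide by $\varepsilon$ and let $\varepsilon\to0$ from both sides. It follows that $w$ is constant along $\sigma$, so $\sigma$ is a complete line whose slope is that constant. Lines with different slopes meet, so $w$ takes only one value. □

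## 3 Main results

### 3.1 Differentiability almost everywhere

We work under the following condition, which includes neither continuity nor measurability.

**Condition 1** The set $U\subset\mathbb R^d$ is open, and $A:U\to\mathbb R^d$ is quasi-monotone and has no zeros. We write $g=A/\|A\|$.

A *limit value* of $g$ at $x$ is a limit of $g(x_k)$ with $x_k\to x$. In particular, $g(x)$ is one. Inequality (4) remains true for limit values at $x$ and $y$.

The first lemma adapts an argument known for monotone operators [27].

**Lemma 3.1** *Under Condition 1, $g$ is continuous at almost every point of $U$.*

*Proof* At a discontinuity point there are two different limit values $u,v\in\mathbb S$, and $\langle u,u-v\rangle>0>\langle v,u-v\rangle$. Hence some ball $W$ with rational center and radius satisfies $\langle u,w\rangle>0>\langle v,w\rangle$ for all $w\in W$.

Let $E_W$ be the set of points that have two such limit values. If $x,y\in E_W$, then (4) prevents $y-x$ from lying in the open cone generated by $W$. So $E_W$ has no point of density, and it is null. There are only countably many $W$. □

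Call a field $u:Z\to\mathbb S$ *firm* if
$$\min\{\langle u(z),z'-z\rangle,\ \langle u(z'),z-z'\rangle\}\le-\tfrac12\|u(z)-u(z')\|^2\quad\forall z,z'\in Z. \tag{5}$$

**Lemma 3.2** i) *Let $\Gamma\subset\mathbb R^d\times\mathbb S$ satisfy $\min\{\langle a,y-x\rangle,\langle b,x-y\rangle\}\le0$ for all $(x,a),(y,b)\in\Gamma$. Then $u(x+a):=a$ defines a firm field on $\{x+a:(x,a)\in\Gamma\}$.*

ii) *If $u$ is firm and $q=u(z+w)-u(z)$, then*
$$\tfrac12\|q\|^2\le|\langle u(z),w\rangle|+\|q\|\|w\|,\qquad\|q\|\le2\|w\|+\sqrt{2|\langle u(z),w\rangle|}. \tag{6}$$
*In particular, $u$ is continuous, and $\|q\|\le5[w]_{u(z)}$ whenever $[w]_{u(z)}\le1$.*

*Proof* For $z=x+a$ and $z'=y+b$ we have $\langle a,z'-z\rangle=\langle a,y-x\rangle-\frac12\|a-b\|^2$, and likewise with the roles exchanged. This gives (5), and shows that $z=z'$ forces $a=b$. The first inequality in (6) follows from (5). Solving it for $\|q\|$ gives the second. □

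For a firm field on $Z$ and $z\in Z$, define the *boxes*
$$Q(z,s):=\{z+h:[h]_{u(z)}\le s\}.$$
They are compact cylinders whose measure is a constant times $s^{d+1}$. Although their orientation varies, they have the usual covering properties.

**Lemma 3.3** *Let $u:Z\to\mathbb S$ be firm, and let $\mathcal F$ be a family of boxes with $s\le1/2$.*

i) *There are countably many disjoint boxes $Q(z_i,s_i)\in\mathcal F$ such that the boxes $Q(z_i,14s_i)$ cover $\bigcup\mathcal F$.*

ii) *If each point of a bounded set $E\subset Z$ is the center of arbitrarily small boxes of $\mathcal F$, then a disjoint subfamily of $\mathcal F$ covers almost all of $E$.*

iii) *If $Z$ is open and $j\in L^1_{\rm loc}(Z)$, then $|Q(z,s)|^{-1}\int_{Q(z,s)}|j-j(z)|\to0$ as $s\to0$ for almost every $z\in Z$.*

*Proof* Suppose that $y\in Q(z,s)\cap Q(z',s')$ with $s'\le2s\le1$, and put $\delta=\|u(z)-u(z')\|$. Then $\|z'-z\|\le6s$ and $|\langle u(z),z'-z\rangle|\le5s^2+4s\delta$. By (6), $\delta^2/2\le5s^2+10s\delta$, so $\delta\le21s$. For $y'\in Q(z',s')$ we get $\|y'-z\|\le10s$ and
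$$|\langle u(z),y'-z\rangle|\le s^2+|\langle u(z'),y'-y\rangle|+\delta\|y'-y\|\le(1+8+168)s^2.$$
Hence $Q(z',s')\subset Q(z,14s)$.

The classical arguments now apply (see [22, Chapter I]). Select maximal disjoint families in successive dyadic ranges of $s$. Every box of $\mathcal F$ then meets a selected box of at least half its size, which proves i).

For ii), use only the boxes centered in $E$, so that the selected boxes have finite total measure. An uncovered point of $E$ is the center of a box that misses the first $k$ selected boxes. It therefore lies in $\bigcup_{i>k}Q(z_i,14s_i)$, and the measure of this union tends to zero.

Finally, i) gives the weak $(1,1)$ maximal inequality for boxes, and iii) follows by approximating $j$ with continuous functions. □

We next introduce blow-ups. Let $u$ be firm, fix $z_0\in Z$, and put $u_0=u(z_0)$ and $X=u_0^\perp\times\mathbb R$. For $\zeta=(\xi,\eta)\in X$ let
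$$\Delta_s\zeta:=s\xi-s^2\eta u_0,\qquad[\zeta]:=\max\{\|\xi\|,|\eta|^{1/2}\},\qquad Q_R:=\{\zeta:[\zeta]\le R\}.$$
Whenever $z_0+\Delta_s\zeta\in Z$, define
$$\psi_s(\zeta):=s^{-1}\Pi_{u_0}\big(u(z_0+\Delta_s\zeta)-u_0\big).$$
By Lemma 3.2, $\|\psi_s(\zeta)\|\le5[\zeta]$ if $s[\zeta]\le1$.

For a smooth function $\varphi$ on $\mathbb R^d\setminus\{0\}$ that is positively homogeneous of degree one, put
$$F_\varphi(z):=z+\nabla\varphi(u(z)),\qquad F^s_\varphi(\zeta):=\Delta_s^{-1}\big(F_\varphi(z_0+\Delta_s\zeta)-F_\varphi(z_0)\big).$$
The choice $\varphi=-\|\cdot\|$ gives the inverse shift $J(z):=z-u(z)$.

**Lemma 3.4** *Let $u:Z\to\mathbb S$ be firm.*

i) *Let $B$ be the restriction of $\nabla^2\varphi(u_0)$ to $u_0^\perp$. As $s\to0$,*
$$F^s_\varphi(\zeta)=\zeta+\big(B\psi_s(\zeta),\ \tfrac12\langle B\psi_s(\zeta),\psi_s(\zeta)\rangle\big)+O(s) \tag{7}$$
*at all $\zeta\in Q_R$ where $\psi_s$ is defined, with constants depending only on $\varphi$ and $R$.*

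ii) *There is a constant $c_\varphi$ with $|F_\varphi(E)|\le c_\varphi|E|$ for all $E\subset Z$.*

iii) *Suppose that at each point of a bounded set $E\subset Z$ the field $u$ has an intrinsic derivative $N$ with $|\det(I-N)|\le c$. Then $|J(E)|\le c|E|$.*

*Proof* i) Let $v=u(z_0+\Delta_s\zeta)$, so that $\|v-u_0\|\le5Rs$. Homogeneity gives $\nabla^2\varphi(u_0)u_0=0$ and $\langle\nabla\varphi(v),v\rangle=\varphi(v)$. Taylor's formula then yields
$$\nabla\varphi(v)-\nabla\varphi(u_0)=sB\psi_s+O(s^2)$$
and
$$\langle u_0,\nabla\varphi(u_0)-\nabla\varphi(v)\rangle=\varphi(u_0)-\varphi(v)-\langle\nabla\varphi(v),u_0-v\rangle=\tfrac{s^2}2\langle B\psi_s,\psi_s\rangle+O(s^3).$$
These are the two components of (7).

ii) By (7), $|F_\varphi(Z\cap Q(z,s))|\le c'|Q(z,s)|$ for small $s$, uniformly in $z\in Z$. Take an open set $O\supset E$, and apply Lemma 3.3 i) to the small boxes that are centered in $E$ and contained in $O$. This gives $|F_\varphi(E)|\le14^{d+1}c'|O|$.

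iii) Let $z_0\in E$. Here $B=-I$, and $\psi_s(\zeta)-N\xi\to0$ uniformly on the part of $Q_1$ where $\psi_s$ is defined. By (7), the rescaled images of $Z\cap Q(z_0,s)$ lie in shrinking neighborhoods of the compact set
$$\{((I-N)\xi,\ \eta-\tfrac12\|N\xi\|^2):(\xi,\eta)\in Q_1\}.$$
This set has measure $|\det(I-N)|\,|Q_1|$. So, given $\varepsilon>0$, all sufficiently small boxes $Q$ centered at $z_0$ satisfy $|J(Z\cap Q)|\le(c+\varepsilon)|Q|$.

By Lemma 3.3 ii), disjoint boxes of this kind inside a given open set $O\supset E$ cover almost all of $E$. The remainder has null image by ii). Hence $|J(E)|\le(c+\varepsilon)|O|$. □

**Proposition 3.5** *A firm field on an open set $Z$ is intrinsically differentiable almost everywhere.*

*Proof* For a symmetric positive definite matrix $S$, put $\varphi_S(v)=\langle Sv,v\rangle^{1/2}$ and $F_S=F_{\varphi_S}$.

The continuous map $F_S$ is injective. Indeed, let $F_S(z)=F_S(z')$, $a=u(z)$ and $b=u(z')$. By the Cauchy–Schwarz inequality,
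$$\langle a,z'-z\rangle=\varphi_S(a)-\langle\nabla\varphi_S(b),a\rangle\ge0,$$
and likewise $\langle b,z-z'\rangle\ge0$. By (5), $a=b$, and hence $z=z'$.

Therefore $E\mapsto|F_S(E)|$ is a Borel measure on $Z$. By Lemma 3.4 ii), it has a bounded density $j_S$. Fix a point $z_0$ at which Lemma 3.3 iii) holds for every $j_S$ with $S$ rational. Almost every point has this property, and we prove differentiability at $z_0$.

For $\zeta,\zeta'\in Q_R$ and small $s$, inequality (6) gives
$$\|\psi_s(\zeta)-\psi_s(\zeta')\|\le2\|\zeta-\zeta'\|+\sqrt{2(1+5R)\|\zeta-\zeta'\|}.$$
So every sequence $s\to0$ has a subsequence along which $\psi_s$ converges locally uniformly on $X$. Call the limits *blow-ups*. For a blow-up $\psi$, put
$$T_B(\zeta):=\zeta+\big(B\psi(\zeta),\ \tfrac12\langle B\psi(\zeta),\psi(\zeta)\rangle\big),\qquad B\in\mathcal B,$$
where $\mathcal B$ consists of the symmetric positive semidefinite operators on $u_0^\perp$ with $\|B\|\le1/50$.

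**Claim 1** There is a function $k$ on $\mathcal B$, the same for all blow-ups, such that
$$\int_Xf\circ T_B=k(B)\int_Xf\quad\forall f\in C_c(X). \tag{8}$$

Let $f$ be supported in $Q_{R/2}$. The two components of $T_B(\zeta)-\zeta$ are bounded by $[\zeta]/10$ and $[\zeta]^2/4$. Hence $[T_B\zeta]\ge[\zeta]/2$, and $f\circ T_B$ is supported in $Q_R$.

First let $B\in\mathcal B$ be the restriction of $\nabla^2\varphi_S(u_0)$ with $S$ rational. By (7) and the same bounds, for small $s$ and every $\zeta_1\in Q_{R/2}$ the map $\zeta\mapsto\zeta_1+\zeta-F_S^s(\zeta)$ sends $Q_R$ into itself. Brouwer's theorem gives $F_S^s(Q_R)\supset Q_{R/2}$. By the definition of $j_S$,
$$\int_{Q_R}f(F^s_S\zeta)\,j_S(z_0+\Delta_s\zeta)\,d\zeta=\int_Xf .$$
Letting $s\to0$ along the subsequence, we obtain $j_S(z_0)\int f\circ T_B=\int f$. Thus $j_S(z_0)\neq0$, and (8) holds with $k(B)=1/j_S(z_0)$.

Such operators $B$ are dense in $\mathcal B$, because any positive definite $B$ arises from the real matrix $S=B\oplus1$ on $u_0^\perp\oplus\mathbb Ru_0$. The left side of (8) is continuous in $B$, and Claim 1 follows.

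**Claim 2** Every blow-up has the form $\psi(\xi,\eta)=N\xi$ with $N$ linear.

Fix $e\in u_0^\perp\setminus\{0\}$ and put $v=\langle\psi,e\rangle$. For $B=\varepsilon\,e\otimes e$ we have $T_B(\xi,\eta)=(\xi+\varepsilon ve,\ \eta+\varepsilon v^2/2)$. Take $f$ smooth and differentiate (8) at $\varepsilon=0^+$. The derivative of $k$ exists, as one sees by taking $\int f=1$. We obtain a constant $c_e$ with
$$\partial_ev+\partial_\eta(v^2/2)=c_e$$
in the sense of distributions.

Since $v$ is continuous, this equation holds on every plane $\{(\xi_0+\tau e,\eta)\}$. The function
$$w(\tau,\eta)=v(\xi_0+\tau e,\ \eta+c_e\tau^2/2)-c_e\tau$$
satisfies the hypothesis of Lemma 2.3, so it is constant. Hence $\psi$ does not depend on $\eta$, and $\partial_e\langle\psi,e\rangle=c_e$ for every $e$.

In an orthonormal basis $(e_i)$ of $u_0^\perp$, the distributions $E_{ij}=\partial_i\psi^j+\partial_j\psi^i$ are therefore constant. It follows that
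$$2\partial_i\partial_j\psi^m=\partial_iE_{jm}+\partial_jE_{im}-\partial_mE_{ij}=0.$$
So $\psi$ is affine, and $\psi(0)=0$.

**Claim 3** There is only one blow-up.

If $\psi=N\xi$, then $\|N\|\le5$, and a change of variables in (8) gives $\det(I+BN)=1/k(B)$. The choices $B=\varepsilon\,e\otimes e$ determine $N_{ii}$ and $N_{ij}+N_{ji}$. The choice $B=\varepsilon(e_i\otimes e_i+e_j\otimes e_j)$ determines
$$(1+\varepsilon N_{ii})(1+\varepsilon N_{jj})-\varepsilon^2N_{ij}N_{ji},$$
and hence $N_{ij}N_{ji}$. So there are only finitely many blow-ups.

The curve $s\mapsto\psi_s|_{Q_1}$ is continuous in $C(Q_1)$ for small $s>0$ and has relatively compact range. Its cluster set as $s\to0$ is therefore connected. Being finite, this set is a single point.

Thus $\psi_s\to N\xi$ uniformly on $Q_1$. This means that $q=u(z_0+h)-u_0$ satisfies $\Pi q=N\Pi h+o([h])$. The remaining component is $\langle u_0,q\rangle=-\|q\|^2/2=O([h]^2)$. □

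**Theorem 3.6** *Assume Condition 1.*

i) *Almost every $x\in U$ is regular, and $M_x$ is positive semidefinite at every regular point.*

ii) *For every measurable $E\subset U$ and every $r>0$,*
$$\int_E\det(I+rM_x)\,dx\le|E+\overline{\mathbb B}(0,r)|.$$

iii) *For every ball $K$ of radius $R$,*
$$\frac1{|K|}\int_{K\cap U}\|M_x\|\,dx\le\frac{3d}R .$$

*Proof* Translations and homotheties of the variable preserve Condition 1 and regularity. We shall use the following identity. If $q=g(x+h)-g(x)$ and $w=h+q$, then
$$\langle g(x),w\rangle=\langle g(x),h\rangle-\tfrac12\|q\|^2. \tag{9}$$

**Claim 1** Every continuity point of $g$ has a neighborhood in which almost all points are regular.

After a translation and a homothety, the point is $0$, $\mathbb B(0,3)\subset U$, and $g$ maps this ball into the compact convex set
$$Y=\{a:\|a\|\le1,\ \langle a,g(0)\rangle\ge\tfrac12\}.$$
For $x\in\mathbb B(0,3)$, let $G(x)\subset Y$ be the convex hull of the limit values of $g$ at $x$. Then $G$ has closed graph and nonempty compact convex values. Inequality (4) holds for elements of $G(x)$ and $G(y)$: if both inner products were positive, they would also be positive for some limit values.

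Apply Lemma 3.2 to $\Gamma=\{(x,a/\|a\|):a\in G(x)\}$. For each $z\in Z:=\mathbb B(0,2)$, Kakutani's theorem gives $a\in Y$ with $a\in G(z-a/\|a\|)$. So the resulting firm field $u$ is defined on all of the open set $Z$. Moreover, $u(x+g(x))=g(x)$ for $x\in\mathbb B(0,1)$.

Let $Z_0\subset Z$ consist of the points where $u$ has no intrinsic derivative, or has a derivative $N$ with $\det(I-N)=0$. By Proposition 3.5 and Lemma 3.4 ii), iii), the set $J(Z_0)$ is null. In view of Lemma 3.1, it suffices to show that every continuity point $x\in\mathbb B(0,1)\setminus J(Z_0)$ is regular.

The point $z=x+g(x)$ lies outside $Z_0$. Let $N$ be the derivative there. As $h\to0$, the vectors $q$ and $w$ of (9) tend to zero, and $q=u(z+w)-u(z)$. Hence
$$q=Nw+o([w]),\qquad\Pi h=(I-N)\Pi w+o([w]).$$
Since $I-N$ is invertible, $\|\Pi w\|+\|q\|\le O([h])+o([w])$. By (9), $|\langle g(x),w\rangle|^{1/2}\le[h]+\|q\|$. Thus $[w]=O([h])$, and
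$$q=N(I-N)^{-1}h+o([h]).$$
This proves Claim 1. Countably many of these neighborhoods cover the continuity points, so almost every point of $U$ is regular.

**Claim 2** $M_x$ is positive semidefinite and depends measurably on $x$.

Let $e\perp g(x)$ and $h=se+s^3g(x)$ with $s>0$. Then $\langle g(x),h\rangle>0$, so (4) gives
$$0\le\langle g(x+h),h\rangle=s^2\langle M_xe,e\rangle+o(s^2).$$
Hence $\langle M_xe,e\rangle\ge0$.

Let $\bar g$ be the coordinatewise upper semicontinuous envelope of $g$. It is a Borel map, and it has the same expansion as $g$ at regular points. There, for every $e\in\mathbb R^d$,
$$M_xe=\lim_{m\to\infty}m\big(\bar g(x+\Pi_{\bar g(x)}e/m)-\bar g(x)\big).$$
This proves measurability.

**Claim 3** Statements ii) and iii) hold.

By a homothety we may take $r=1$ in ii). Put $\Psi(x)=x+g(x)$. By Lemma 3.2, $u(\Psi(x)):=g(x)$ is a firm field on $Z:=\Psi(U)$, and $J$ is the inverse of $\Psi$.

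Let $x$ be regular, $z=\Psi(x)$ and $z+w=\Psi(x+h)$ with $w\to0$. Then $q=O([w])$ by Lemma 3.2, and $[h]=O([w])$ by (9). Hence $q=M_x(w-q)+o([w])$. So $u$ has the intrinsic derivative $N=(I+M_x)^{-1}M_x$ at $z$, and $I-N=(I+M_x)^{-1}$.

Let $E_1,\dots,E_m\subset E$ be disjoint compact sets of regular points, with $\det(I+M_x)\ge c_i>0$ on $E_i$. The sets $\Psi(E_i)$ are compact and disjoint, and Lemma 3.4 iii) gives $c_i|E_i|\le|\Psi(E_i)|$. Therefore
$$\sum_ic_i|E_i|\le|E+\overline{\mathbb B}(0,1)|.$$
Taking the supremum over such families proves ii).

Finally, $\|(I+rM_x)h\|^2\ge\|h\|^2+r^2\|M_xh\|^2$. So all singular values of $I+rM_x$ are at least $1$, and the largest is at least $r\|M_x\|$. The determinant is positive by continuity in $r$, and hence it is at least $r\|M_x\|$. Apply ii) with $E=K\cap U$ and $r=R/d$, and use $(1+1/d)^d<3$. This gives iii). □

For pseudo-monotone mappings, zeros cause no difficulty.

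**Corollary 3.7** *Let $A$ be pseudo-monotone on an open set $\Omega\subset\mathbb R^d$. Then almost every $x\in\Omega$ with $Ax\ne0$ is regular, with $M_x$ positive semidefinite. The bounds of Theorem 3.6 hold with $\{x\in\Omega:Ax\neq0\}$ in place of $U$.*

*Proof* The set $\Sigma=\{p\in\mathbb R^d:\langle Ay,y-p\rangle\ge0\ \forall y\in\Omega\}$ is closed and convex, so its boundary is null. It contains all zeros of $A$, and $A$ vanishes on $\Omega\cap\operatorname{int}\Sigma$. Apply Theorem 3.6 to $U=\Omega\setminus\Sigma$. □

*Remark 3.1* If $A$ is continuous and $x$ is regular, then writing $A=\|A\|g$ gives
$$\langle A(x+h)-Ax,h\rangle=\|Ax\|\langle M_xh,h\rangle+o([h]_{g(x)}^2).$$
So the quantity tested by rule (2) of [24] has a second-order expansion along every $C^2$ hypersurface tangent to $g(x)^\perp$ at $x$, however rough $\|A\|$ is.

### 3.2 Linear convergence

We return to VIP (1) and assume the following.

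**Condition 2** The set $C\subset\mathbb R^d$ is closed and convex, and $A$ is continuous and pseudo-monotone on an open set containing $C$.

**Condition 3** VIP (1) has a solution $x^*$ that is a regular point of $A$. In particular, $Ax^*\ne0$.

**Condition 4** There is $\kappa>0$ with $\langle g(x),x-x^*\rangle\ge\kappa\|x-x^*\|^2$ for all $x\in C$ near $x^*$.

By Corollary 3.7, Condition 3 excludes only the zeros of $A$ and a null set of points that does not depend on $C$. Under Conditions 2 and 3, Condition 4 holds if $A$ is strongly pseudo-monotone on $C$. It also holds if $C$ is a ball, as shown in Corollary 3.10.

By Condition 4, $x^*$ is an isolated solution. By Lemma 2.2 it is the only one. Hence $A$ has no zero in $C$, and $g$ is continuous on $C$. The following algorithm is the extragradient method with a line search of Khobotov type [16, 18], applied to $g$.

---

**Algorithm 1**

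**Initialization:** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_1\in C$.

**Step 1.** Compute $y_n=P_C(x_n-\lambda_ng(x_n))$, where $\lambda_n$ is the largest element of $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which
$$\lambda_n\|g(x_n)-g(y_n)\|\le\mu\|x_n-y_n\|. \tag{10}$$

**Step 2.** Compute $x_{n+1}=P_C(x_n-\lambda_ng(y_n))$, increase $n$ by one and return to Step 1.

---

When $\lambda_n<\gamma$, we write $\lambda_n'=\lambda_n/l$ for the last rejected step and $y_n'$ for its trial point. Thus
$$\mu\|x_n-y_n'\|<\lambda_n'\|g(x_n)-g(y_n')\|. \tag{11}$$
The next lemma is standard.

**Lemma 3.8** *Under Conditions 2–4, Algorithm 1 is well defined, $x_n\to x^*$, and*
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(1-\mu^2)\|x_n-y_n\|^2. \tag{12}$$

*Proof* Put $r_n=\|x_n-P_C(x_n-\gamma g(x_n))\|/\gamma$. If $r_n=0$, the first trial step is accepted. Otherwise, by Lemma 2.1, the trial point $y$ for a step $\lambda\le\gamma$ satisfies $\|x_n-y\|/\lambda\ge r_n>0$, while $g(y)\to g(x_n)$ as $\lambda\to0$. So the search terminates.

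By Lemma 2.2, $\langle g(y_n),y_n-x^*\rangle\ge0$. Together with the two projection inequalities, this gives
$$\begin{aligned}\|x_{n+1}-x^*\|^2\le{}&\|x_n-x^*\|^2-\|x_n-y_n\|^2-\|x_{n+1}-y_n\|^2\\&+2\lambda_n\langle g(x_n)-g(y_n),x_{n+1}-y_n\rangle .\end{aligned}$$
Now (10) yields (12). Hence $\{x_n\}$ is bounded and $\|x_n-y_n\|\to0$.

If $\lambda_n=\gamma$, then $r_n=\|x_n-y_n\|/\gamma$. Otherwise Lemma 2.1 and (11) give $\|x_n-y_n'\|\le\|x_n-y_n\|/l$ and $r_n\le\|g(x_n)-g(y_n')\|/\mu$. Since $g$ is uniformly continuous on bounded subsets of $C$, we get $r_n\to0$. Every cluster point therefore solves (1) and equals $x^*$. □

**Theorem 3.9** *Assume Conditions 2–4, and put*
$$L=\|M_{x^*}\|,\qquad\bar\lambda=\min\Big\{\gamma,\frac{l\mu}{2L}\Big\},\qquad\theta=\frac{(1-\mu^2)\kappa^2\bar\lambda^2}{20},$$
*with $\bar\lambda=\gamma$ if $L=0$. Then every sequence generated by Algorithm 1 satisfies*
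$$\|x_n-x^*\|^2=O\big((1+\theta)^{-n}\big).$$
*The implied constant may depend on the problem and on $x_1$.*

*Proof* We may assume that $x_n\ne x^*$ for all $n$. Put $g^*=g(x^*)$ and
$$a_n=\|x_n-x^*\|,\qquad\rho_n=[x_n-x^*]_{g^*},\qquad D_n=\langle g(x_n),x_n-x^*\rangle .$$
Note that $\langle g^*,x-x^*\rangle\ge0$ on $C$. All estimates below are for large $n$.

Regularity gives $\|g(x_n)-g^*\|=O(\rho_n)$, so $\rho_n^2\le a_n^2+D_n+O(\rho_na_n)$. Since $\kappa a_n^2\le D_n$, it follows that
$$\rho_n^2=O(D_n). \tag{13}$$

**Claim 1** For any two points $p,p'$ among $x_n,y_n,y_n',x_{n+1}$,
$$\|g(p)-g(p')\|\le L\|p-p'\|+o(\rho_n).$$

Let $p=P_C(x_n-\lambda v)$ with $0<\lambda\le\gamma$ and $\|v-g^*\|=O(\rho_n)$. Since $x^*=P_C(x^*-\lambda g^*)$, we have $\|p-x^*\|=O(\rho_n)$. Since $\langle v,p-x_n\rangle\le0$, we also have
$$0\le\langle g^*,p-x^*\rangle\le\langle g^*,x_n-x^*\rangle+\|v-g^*\|\|p-x_n\|=O(\rho_n^2).$$
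Thus $[p-x^*]=O(\rho_n)$, and
$$g(p)=g^*+M_{x^*}(p-x^*)+o(\rho_n).$$
This applies to $y_n$ and $y_n'$ with $v=g(x_n)$, and then to $x_{n+1}$ with $v=g(y_n)$. The same expansion holds for $x_n$. Subtracting two of these expansions proves the claim.

**Claim 2** $\|x_n-y_n\|/\lambda_n\le\|x_n-y_n\|/\bar\lambda+o(\rho_n)$.

This is clear if $\lambda_n\ge\bar\lambda$. Otherwise $\lambda_n<\gamma$ and $\lambda_n'L\le\mu/2$. By (11) and Claim 1,
$$\mu\|x_n-y_n'\|\le\tfrac\mu2\|x_n-y_n'\|+\lambda_n'\,o(\rho_n).$$
Lemma 2.1 then gives $\|x_n-y_n\|/\lambda_n\le\|x_n-y_n'\|/(l\lambda_n')=o(\rho_n)$.

**Claim 3** $\kappa D_{n+1}\le10\|x_n-y_n\|^2/\bar\lambda^2+o(D_n)$.

By (10), $\|x_{n+1}-y_n\|\le\|x_n-y_n\|$, and so $\|x_{n+1}-x_n\|\le2\|x_n-y_n\|$. The projection in Step 2 gives
$$\lambda_n\langle g(y_n),x_{n+1}-x^*\rangle\le\|x_n-x_{n+1}\|\,a_{n+1}.$$
Using Claims 1 and 2 and $L\le1/\bar\lambda$, we obtain
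$$D_{n+1}\le\Big(\frac{2\|x_n-y_n\|}{\lambda_n}+\|g(x_{n+1})-g(y_n)\|\Big)a_{n+1}\le\Big(\frac{3\|x_n-y_n\|}{\bar\lambda}+o(\rho_n)\Big)a_{n+1}.$$
Insert $a_{n+1}\le\sqrt{D_{n+1}/\kappa}$, square, and use (13). This proves Claim 3.

Combining Claim 3 with (12), we get
$$a_{n+1}^2+\frac{2\theta}\kappa D_{n+1}\le a_n^2+o(D_n).$$
Put $b=\theta/(\kappa(1+\theta))$. Since $D_{n+1}\ge\kappa a_{n+1}^2$, for large $n$ we have
$$(1+\theta)\big(a_{n+1}^2+bD_{n+1}\big)\le a_n^2+bD_n .$$
The theorem follows. □

On balls, Theorem 3.6 iii) makes the asymptotic rate independent of the mapping for most positions of the solution.

**Corollary 3.10** *Let $A:\mathbb R^d\to\mathbb R^d$ be continuous and pseudo-monotone, with no zero in a ball $K$ of radius $R$. For $x^*\in K$, let $C=\overline{\mathbb B}(x^*+Rg(x^*),R)$, the ball of radius $R$ on which $x^*$ solves (1). Then Algorithm 1 converges linearly for almost every $x^*\in K$.*

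*Moreover, let $\gamma\ge R$ and $\delta\in(0,1)$. For all $x^*\in K$ outside a set of measure at most $\delta|K|$, Theorem 3.9 holds with $\theta\ge c\,\delta^2/d^2$, where $c>0$ depends only on $l$ and $\mu$.*

*Proof* Let $x^*$ be regular. For $x=x^*+h\in C$ we have $t:=\langle g(x^*),h\rangle\ge\|h\|^2/(2R)$. By (3),
$$\langle g(x),h\rangle=t+\langle M_{x^*}h,h\rangle+o(\|h\|^2+t).$$
So Condition 4 holds with $\kappa=1/(3R)$. By Theorem 3.6 iii) and Markov's inequality, $L\le3d/(\delta R)$ outside a set of measure at most $\delta|K|$. At such points $\kappa\bar\lambda\ge l\mu\delta/(18d)$. □

*Remark 3.2* The exceptional sets above consist of solution points. We do not claim that the corresponding centers $x^*+Rg(x^*)$ form a small set. Nor do we claim a rate at solutions where $A$ vanishes.

## 4 Illustrations

The first example shows that the remainder in (3) is sharp, even within the class of mappings studied in [24].

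*Example 4.1* Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(s)=o(\sqrt s)$ as $s\to0$. We construct a uniformly continuous pseudo-monotone mapping $A:\mathbb R^d\to\mathbb S$ such that
$$\limsup_{a'\to a}\frac{\|Aa'-Aa\|}{\omega(\|a'-a\|)}=\infty\quad\text{for every }a\in\mathbb R^d. \tag{14}$$
It suffices to treat $d=2$, since further variables can be ignored.

Put $\varepsilon_k=2^{-k-1}$ and $b_0=1$. For $k\geq1$, choose $b_k\ge100\cdot2^kb_{k-1}$ so large that $\omega(3\pi/b_k^2)\le\varepsilon_k/(kb_k)$. Define
$$\Phi(x,\tau)=x^2+\tau+\sum_{k\ge1}\frac{\varepsilon_k}{b_k^2}\sin(b_kx+b_k^2\tau).$$
Then $\frac12\le\Phi_\tau\le\frac32$ and $\Phi_{xx}\ge\frac32$. So the sets $K_\tau=\{(x,t):t\ge\Phi(x,\tau)\}$ are convex, and $K_{\tau'}\subset\operatorname{int}K_\tau$ for $\tau'>\tau$. Each point $a=(x,t)$ lies on the boundary of exactly one of them, say $K_{\tau(a)}$. Let $Aa$ be the outer unit normal there:
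$$Aa=\frac{(p,-1)}{\sqrt{1+p^2}},\qquad p=2x+\sum_{k\ge1}\frac{\varepsilon_k}{b_k}\cos\big(b_kx+b_k^2\tau(a)\big).$$

If $\langle Aa,a'-a\rangle\ge0$, then $a'\notin\operatorname{int}K_{\tau(a)}$. Hence $a\in K_{\tau(a')}$, and $\langle Aa',a'-a\rangle\ge0$. Thus $A$ is pseudo-monotone. It is uniformly continuous on each vertical strip, and tends to $(\pm1,0)$ uniformly as $x\to\pm\infty$. So it is uniformly continuous on $\mathbb R^2$.

Fix $a$ and $k$. Keeping $x$ fixed, change $\tau$ by at most $2\pi/b_k^2$ so that the $k$th cosine changes by at least $1$. The earlier terms of $p$ change in total by at most $\pi b_{k-1}/b_k^2$, and the later ones by at most $1/b_{k+1}$. Hence $p$ changes by at least $\varepsilon_k/(2b_k)$, while the point moves by at most $3\pi/b_k^2$. This proves (14).

In particular, for $\omega(s)=s$, no product of $A$ with a positive function is differentiable, or even pointwise Lipschitz, at any point. Corollary 3.10 nevertheless applies to $A$.

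*Example 4.2* Let $T$ be monotone on an open subset of $\mathbb R^{d-1}$, and put $A(x,t)=(Tx,-1)$. Then $A$ satisfies Condition 1. The increments $h=(\xi,\langle Tx,\xi\rangle)$ are orthogonal to $A(x,t)$, so regularity of $(x,t)$ implies Fréchet differentiability of $T$ at $x$. Thus Theorem 3.6 contains Mignot's theorem for $T$.

The same construction shows that finite dimension is needed. On $\ell^2$, the coordinatewise positive part $Tx=x^+$ is monotone and nonexpansive. For the standard basis vectors $e_k$ and any $s>0$,
$$\|T(x+se_k)+T(x-se_k)-2Tx\|\to s\quad\text{as }k\to\infty.$$
So $T$ is nowhere Fréchet differentiable, and the corresponding $A$ has no regular point.

*Example 4.3* Let $f$ be a demand function on the open positive orthant, with income normalized by $\langle p,f(p)\rangle=1$. The weak axiom of revealed preference implies that $\langle p,f(q)\rangle$ and $\langle q,f(p)\rangle$ are never both less than $1$. This is Condition 1 for $A=-f$.

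Since $f(p)=g(p)/\langle p,g(p)\rangle$, Theorem 3.6 shows that, for almost every $p$, the function $f$ is differentiable along the compensated price changes $h\perp f(p)$. The quadratic form of this derivative is $\langle M_ph,h\rangle/\langle p,g(p)\rangle\le0$. Thus the Slutsky substitution form exists and is negative semidefinite almost everywhere. For differentiable demand the sign is classical [17]. Here no continuity is assumed.

## 5 Conclusions

In finite dimensions, the direction of a pseudo-monotone mapping has the expansion (3) at almost every point where the mapping is nonzero. The remainder is sharp, and the derivative obeys an integral bound that does not depend on the mapping. For continuous mappings, the expansion and quadratic growth at a solution give linear convergence of the normalized extragradient method. We leave open whether a weaker, directional form of (3) holds at a dense set of points for Lipschitz or uniformly continuous mappings in Hilbert spaces.
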